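\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\pb}{\overline{p}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\card}{\mathrm{card}}

\begin{document}

\title{\textbf{A short proof of the chi-bar-squared limit for comparing two treatments in the likelihood ratio order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}n, Mata and Pardo showed that two families of phi-divergence statistics, used for testing equality of two multinomial distributions against the likelihood ratio order, share a chi-bar-squared limit with explicit weights. A short, self-contained proof of their theorem is given here. The mean value theorem, applied to the logarithm in each cell, shows that the order restricted estimator solves a quadratic program exactly, at every sample size. The matrix of this program is random, but consistency alone identifies its limit. The proof needs no rate of convergence or asymptotic expansion for the estimator, no Fisher information matrix and no isotonic regression.
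\end{abstract}

\noindent\emph{Keywords and phrases}: Chi-bar-squared distribution, Likelihood ratio order, Loglinear models, Phi-divergence, Quadratic programming.

\section{Introduction}

Table \ref{data} gives the outcome of a trial by Doll and Pygott (1952), in which $32$ gastric ulcer patients were sent home (Treatment 1) and another $32$ began with a stay in hospital (Treatment 2). Mart\'{\i}n, Mata and Pardo (2014a) use these data to ask whether the second treatment moves patients towards the better outcomes.

\begin{table}[htbp]\centering
\begin{tabular}{lcccc}\hline
Outcome (worst to best) & 1 & 2 & 3 & 4\\\hline
Treatment 1 & 11 & 8 & 8 & 5\\
Treatment 2 & 6 & 4 & 10 & 12\\\hline
\end{tabular}
\caption{Healing of gastric ulcers after three months.\label{data}}
\end{table}

With $J\geq2$ ordered outcomes, write $\pi_{ij}>0$ for the probability of outcome $j$ under treatment $i$. The likelihood ratio order holds when $\pi_{2j}/\pi_{1j}$ is non-decreasing in $j$. In terms of the local odds ratios $\vartheta_j=\pi_{1j}\pi_{2,j+1}/(\pi_{2j}\pi_{1,j+1})$, the hypotheses are
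\[
H_0:\ \vartheta_j=1\text{ for all }j,\qquad
H_1:\ \vartheta_j\geq1\text{ for all }j,\text{ and }H_0\text{ fails}.
\]
The main result of Mart\'{\i}n et al. (2014a), their Theorem 2, gives the limit under $H_0$ of two families of phi-divergence statistics for this problem. Earlier, Dykstra et al. (1995) and Dardanoni and Forcina (1998) had treated the likelihood ratio statistic, and Men\'{e}ndez et al. (2002) had used phi-divergences to test order restrictions on a single multinomial.

The difficulty is to control the order restricted maximum likelihood estimator (MLE), and we know of three ways of doing so. The first is that of Mart\'{\i}n et al. (2014a). They invert the Fisher information matrix, expand the estimator and its Lagrange multipliers for each of the $2^{J-1}$ sets of active constraints, and combine the pieces through identities between projection matrices.

The second is the general theory of parameters restricted to a cone (Chernoff, 1954; Andrews, 1999; Silvapulle and Sen, 2005, Chapter 4), which Mart\'{\i}n et al. (2014c) invoke for ordered binomial proportions. It is quick to cite, but it rests on three results: the estimator is $\sqrt n$-consistent, the loglikelihood is locally uniformly close to a quadratic, and the maximizers of the two functions differ by $o_p(n^{-1/2})$. The recent simplified treatment of Lee et al. (2026) starts from the same three results.

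The third is to express the estimator through an isotonic regression (Dykstra et al., 1995; see also Westling et al., 2023). This is the closest to our approach, being exact in finite samples. It requires a reparametrization special to two samples, the theorem that isotonic regression maximizes an ordered binomial likelihood, and continuity of the regression in its data and weights.

We replace these arguments by one observation: after the mean value theorem is applied to the logarithm, the first order conditions of the likelihood problem \emph{are} the first order conditions of a quadratic program. Its feasible set does not depend on its matrix, so its minimum value passes to the limit at once. The ingredients are classical. The first order conditions for loglinear models under cone constraints belong to the duality theory of Dykstra and Lemke (1988), and mean value linearization is the usual treatment of unrestricted likelihood equations. The quadratic approximation of a phi-divergence is standard (Pardo, 2006), and the final Gaussian calculation is due to Kud\^{o} (1963). Our contribution is the exact reduction, Theorem \ref{exact}, which we have not seen elsewhere, and the proof built on it. None of the results just cited is assumed.

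Sections \ref{model} and \ref{stats} fix the notation. Section \ref{main} contains the reduction and the limit theorem, and Section \ref{example} checks the reduction on Table \ref{data}. The Appendix proves the two classical facts about quadratic programs that we use, and deals with the atom of the limit at zero.

\section{Loglinear modeling\label{model}}

Let $N_i=(N_{i1},\dots,N_{iJ})^T$, $i=1,2$, be independent multinomial vectors with sizes $n_i$ and probabilities $\pi_{ij}$, and put $n=n_1+n_2$. Arrays of size $2\times J$ are treated as vectors in $\mathbb R^{2J}$. Logarithms and inequalities act componentwise, and $D_a$ is the diagonal matrix with diagonal $a$. The saturated model $\mathcal P$ consists of the tables $p_{ij}=n_i\pi_{ij}/n$, that is, of all positive arrays with row sums $n_i/n$.

Define the $(J-1)\times2J$ matrix $C$ by
\[
(Ch)_j=h_{1j}-h_{2j}-h_{1,j+1}+h_{2,j+1}.
\]
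Then $C\log p=\log\vartheta$, and the order restriction reads $C\log p\geq0$. The kernel of $C$ consists of the arrays $h_{ij}=a_i+b_j$ and has dimension $J+1$. Hence $C$ maps onto $\mathbb R^{J-1}$, and the range of $C^T$, being $(\ker C)^\perp$, consists of the arrays with zero row and column sums. For each positive array $m$ we obtain a positive definite matrix
\begin{equation}
A(m)=CD_m^{-1}C^T,\qquad t^TA(m)t=\sum_{i,j}\frac{(C^Tt)_{ij}^2}{m_{ij}}.\label{A}
\end{equation}

The observed table and the MLE under $H_0$ are
\[
\pb_{ij}=\frac{N_{ij}}n,\qquad \ph_{ij}=\frac{n_i(N_{1j}+N_{2j})}{n^2}.
\]
They have the same margins, so there is a unique $y\in\mathbb R^{J-1}$ with
\begin{equation}
\pb-\ph=C^Ty,\label{y}
\end{equation}
namely $y_j=\sum_{l\leq j}(\pb_{1l}-\ph_{1l})$. The order restricted MLE $\pt$ is a maximizer of $\ell(p)=n\pb^T\log p$ over $\{p\in\mathcal P:C\log p\geq0\}$. In the loglinear coordinates $\theta$ of Mart\'{\i}n et al. (2014a), the vectors $\ph$, $\pt$ and $C\log p$ are written $p(\widehat\theta)$, $p(\widetilde\theta)$ and $R\theta$.

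We work throughout on the event that no cell is empty. Its probability tends to one as $n_1,n_2\to\infty$, so this affects no limit. On this event $C\log\ph=0$, and $\pt$ exists because $\ell(p)\to-\infty$ when an entry of $p$ tends to zero.

\section{Phi-divergence test-statistics\label{stats}}

Let $\phi$ be a convex function on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$, and let $d_\phi(p,q)=\sum_{i,j}q_{ij}\phi(p_{ij}/q_{ij})$. The two families of statistics are
\[
T_\phi=\frac{2n}{\phi''(1)}\bigl(d_\phi(\pb,\ph)-d_\phi(\pb,\pt)\bigr),\qquad
S_\phi=\frac{2n}{\phi''(1)}\,d_\phi(\pt,\ph).
\]
For $\phi(x)=x\log x-x+1$, $d_\phi$ is the Kullback--Leibler divergence $d_{Kull}$ and $T_\phi$ is the likelihood ratio statistic. For $\phi(x)=\frac12(x-1)^2$, $S_\phi$ is the Pearson statistic. We shall use Pinsker's inequality, $\frac12\|p-q\|_1^2\leq d_{Kull}(p,q)$ for probability vectors $p$ and $q$.

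\section{Asymptotic results\label{main}}

For a positive definite matrix $A$, write $\|t\|_A^2=t^TAt$ and
\begin{equation}
Q(y,A)=\min_{t\geq y}\|t\|_A^2.\label{Q}
\end{equation}
This is the squared $\|\cdot\|_A$-distance from $y$ to the non-positive orthant. It is therefore continuous and homogeneous of degree two in $y$, and it vanishes exactly when $y\leq0$. The minimizer is the only vector $\tau$ that satisfies
\begin{equation}
u=\tau-y\geq0,\qquad v=A\tau\geq0,\qquad u^Tv=0\label{KT}
\end{equation}
(Proposition \ref{prop}). Our first result involves no probability and no approximation.

\begin{theorem}\label{exact}
There is an array $m$, with each $m_{ij}$ between $\ph_{ij}$ and $\pt_{ij}$, such that $\pt-\ph=C^T\tau$, where $\tau$ is the minimizer in (\ref{Q}) for $A=A(m)$.
\end{theorem}

\begin{proof}
Put $v=C\log\pt\geq0$, and let $h$ be any array with $v+Ch\geq0$. For $0\leq\varepsilon\leq1$, rescale the rows of $(\pt_{ij}e^{\varepsilon h_{ij}})$ to obtain $p^\varepsilon\in\mathcal P$. Then $C\log p^\varepsilon=v+\varepsilon Ch\geq0$, so the maximality of $\pt$ gives
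\begin{equation}
0\geq\frac1n\,\frac{d}{d\varepsilon}\ell(p^\varepsilon)\Big|_{\varepsilon=0}
=\sum_{i,j}\pb_{ij}\Bigl(h_{ij}-\frac n{n_i}\sum_l\pt_{il}h_{il}\Bigr)=h^T(\pb-\pt).\label{foc}
\end{equation}
Taking $\pm h\in\ker C$ shows that $\pt-\pb=C^Tu$ for some $u$, and (\ref{foc}) becomes $u^TCh\geq0$. Taking for $Ch$ each standard basis vector gives $u\geq0$. Taking $Ch=-v$ then gives $u^Tv=0$.

Set $\tau=y+u$, so that $\pt-\ph=C^T\tau$ by (\ref{y}). The mean value theorem provides $m_{ij}$ between $\ph_{ij}$ and $\pt_{ij}$ with $\log\pt_{ij}-\log\ph_{ij}=(\pt_{ij}-\ph_{ij})/m_{ij}$. Since $C\log\ph=0$,
\[
v=C(\log\pt-\log\ph)=CD_m^{-1}C^T\tau=A(m)\tau.
\]
Thus (\ref{KT}) holds.
\end{proof}

Under $H_0$ both treatments have the same probability vector $\pi=(\pi_1,\dots,\pi_J)^T$. Let $n_1,n_2\to\infty$ with $n_i/n\to\nu_i\in(0,1)$, and put $p^*_{ij}=\nu_i\pi_j$ and $H=A(p^*)$. As $1/\nu_1+1/\nu_2=1/(\nu_1\nu_2)$, the non-zero entries of $H$ are
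\[
H_{jj}=\frac1{\nu_1\nu_2}\Bigl(\frac1{\pi_j}+\frac1{\pi_{j+1}}\Bigr),\qquad
H_{j,j+1}=H_{j+1,j}=-\frac1{\nu_1\nu_2\pi_{j+1}}.
\]
For subsets of $E=\{1,\dots,J-1\}$, let $H(S_1,S_2)$ be the submatrix with rows in $S_1$ and columns in $S_2$, let $S^C=E\setminus S$, and put
\[
\Sigma(S)=H(S^C,S^C)-H(S^C,S)H(S,S)^{-1}H(S,S^C).
\]
The next statement is Theorem 2 of Mart\'{\i}n et al. (2014a).\footnote{The matrix $H$ and its submatrices are those computed in their proof. Their display of $H$ has $\pi_1$ for $\pi_2$ in entry $(2,1)$, and the sentence after it describes the retained indices as deleted.}

\begin{theorem}\label{limit}
Under $H_0$, for every real $x$,
\[
\lim\Pr(S_\phi\leq x)=\lim\Pr(T_\phi\leq x)=\sum_{j=0}^{J-1}w_j\Pr(\chi^2_{J-1-j}\leq x),
\]
where $\chi_0^2=0$, the weights add up to one, and
\[
w_j=\sum_{S\subseteq E,\ \card(S)=j}\Pr(Z_1(S)\geq0)\Pr(Z_2(S)\geq0),
\]
with $Z_1(S)\sim\mathcal N(0,H(S,S)^{-1})$ and $Z_2(S)\sim\mathcal N(0,\Sigma(S))$. A condition on a vector with no components has probability one.
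\end{theorem}

\begin{proof}
\emph{Step 1: the vector $y$.} Let $q_{ij}=n_i\pi_j/n$ be the true table and $r_{ij}=\pb_{ij}/q_{ij}-1$. Since $\ph_{ij}/q_{ij}-1$ depends only on $j$, this array lies in $\ker C$, and
\[
A(q)y=CD_q^{-1}(\pb-\ph)=Cr.
\]
The rows of $\sqrt n\,r$ are independent, and by the central limit theorem row $i$ converges in law to $\mathcal N\bigl(0,\nu_i^{-1}(D_\pi^{-1}-\mathbf 1\mathbf 1^T)\bigr)$. The terms $\mathbf 1\mathbf 1^T$ are removed by $C$, which annihilates arrays that are constant in each row. So $\sqrt n\,Cr$ converges in law to $\mathcal N(0,H)$. As $A(q)\to H$,
\begin{equation}
\sqrt n\,y\overset{\mathcal L}{\longrightarrow}Y\sim\mathcal N(0,H^{-1}).\label{clt}
\end{equation}

\emph{Step 2: the matrix $A=A(m)$.} Both $\pb$ and $\ph$ tend to $p^*$ in probability. From $\ell(\pt)\geq\ell(\ph)$ we get
\[
\tfrac12\|\pb-\pt\|_1^2\leq d_{Kull}(\pb,\pt)\leq d_{Kull}(\pb,\ph)=o_p(1).
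\]
Hence $\pt\to p^*$, $m\to p^*$ and $A\to H$ in probability. It follows that $\|t\|_A^2=(1+o_p(1))\|t\|_H^2$ uniformly in $t$. Minimizing over $t\geq y$ and using (\ref{clt}),
\begin{equation}
n\|\tau\|_A^2=(1+o_p(1))\,Q(\sqrt n\,y,H)\overset{\mathcal L}{\longrightarrow}Q(Y,H).\label{conv}
\end{equation}

\emph{Step 3: the statistics.} As $z\to1$, $\phi(z)=\frac12\phi''(1)(z-1)^2(1+o(1))$. Let $a$ and $b$ be two of the tables $\pb,\ph,\pt$, and write $a-b=C^Tt$. Since $a$, $b$ and $m$ have the same positive limit, (\ref{A}) gives
\[
\frac{2}{\phi''(1)}\,d_\phi(a,b)=(1+o_p(1))\sum_{i,j}\frac{(a_{ij}-b_{ij})^2}{m_{ij}}=(1+o_p(1))\|t\|_A^2.
\]
The pairs $(\pt,\ph)$, $(\pb,\ph)$ and $(\pb,\pt)$ have $t=\tau$, $y$ and $-u$, respectively. By (\ref{KT}), $u^TA\tau=0$, so $\|\tau\|_A^2+\|u\|_A^2=\|y\|_A^2$, and this is $O_p(1/n)$ by (\ref{clt}). Therefore
\[
S_\phi=n\|\tau\|_A^2+o_p(1),\qquad
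T_\phi=n\|y\|_A^2-n\|u\|_A^2+o_p(1)=n\|\tau\|_A^2+o_p(1).
\]
By (\ref{conv}), both statistics converge in law to $Q(Y,H)$, which has the stated distribution by Lemma \ref{gauss}. This proves the theorem for $x\neq0$, where the limiting distribution function is continuous. The point $x=0$ is settled in Section \ref{zero}.
\end{proof}

\section{Numerical example\label{example}}

For Table \ref{data} we have $n=64$ and $ny=(2.5,4.5,3.5)^T$. The restricted MLE equalizes the odds in the first two columns:
\[
n\pt=\begin{pmatrix}323/29&228/29&8&5\\170/29&120/29&10&12\end{pmatrix}.
\]
Thus $nu=(4/29,0,0)^T$, $n\tau=(153/58,4.5,3.5)^T$ and $v=(0,\log\frac{19}8,\log\frac{48}{25})^T$. The matrix of Theorem \ref{exact} is
\[
A(m)\approx\begin{pmatrix}37.63&-22.06&0\\-22.06&36.34&-14.28\\0&-14.28&30.29\end{pmatrix},
\]
and $A(m)\tau\approx(0,0.865,0.652)^T$ agrees with $v$. The minimum value is $nQ(y,A(m))=n\tau^Tv\approx6.1756$. Because $\tau^Tv=(\pt-\ph)^T(\log\pt-\log\ph)$, this must be the average of $2nd_{Kull}(\pt,\ph)$ and $2nd_{Kull}(\ph,\pt)$. The values reported for these statistics by Mart\'{\i}n et al. (2014a, Table 3), $6.0323$ and $6.3189$, do have this average.

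\section{Concluding remark}

The matrix $A(m)$ depends on $\pt$, so Theorem \ref{exact} is not a formula for computing the estimator. Its use is that all the nonlinearity of the problem is placed in a matrix of which only the limit matters.

The number of treatments plays no part in the argument. For $I$ treatments, the matrix $C$ of all $(I-1)(J-1)$ local log odds ratio contrasts again has full row rank, and its kernel again consists of the arrays $a_i+b_j$. The proofs use no other property of $C$. With $H=CD_{p^*}^{-1}C^T$ and $(I-1)(J-1)$ constraints, they therefore also give Theorem 2 of Mart\'{\i}n et al. (2014b).

\begin{thebibliography}{99}
\bibitem{An} Andrews, D.W.K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica}, 67, 1341--1383.
\bibitem{Ch} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics}, 25, 573--578.
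\bibitem{DF} Dardanoni, V. and Forcina, A. (1998). A unified approach to likelihood inference on stochastic orderings in a nonparametric context. \emph{Journal of the American Statistical Association}, 93, 1112--1123.
\bibitem{DP} Doll, R. and Pygott, F. (1952). Factors influencing the rate of healing of gastric ulcers: admission to hospital, phenobarbitone, and ascorbic acid. \emph{Lancet}, 259, 171--175.
\bibitem{DKR} Dykstra, R., Kochar, S. and Robertson, T. (1995). Inference for likelihood ratio ordering in the two-sample problem. \emph{Journal of the American Statistical Association}, 90, 1034--1040.
\bibitem{DL} Dykstra, R.L. and Lemke, J.H. (1988). Duality of $I$ projections and maximum likelihood estimation for log-linear models under cone constraints. \emph{Journal of the American Statistical Association}, 83, 546--554.
\bibitem{Ku} Kud\^{o}, A. (1963). A multivariate analogue of the one-sided test. \emph{Biometrika}, 50, 403--418.
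\bibitem{LBS} Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.
\bibitem{Ma} Mart\'{\i}n, N., Mata, R. and Pardo, L. (2014a). Comparing two treatments in terms of the likelihood ratio order. arXiv:1402.6574.
\bibitem{Mb} Mart\'{\i}n, N., Mata, R. and Pardo, L. (2014b). Phi-divergence statistics for the likelihood ratio order: an approach based on log-linear models. arXiv:1402.5384.
\bibitem{Mc} Mart\'{\i}n, N., Mata, R. and Pardo, L. (2014c). Wald type and phi-divergence based test-statistics for isotonic binomial proportions. arXiv:1402.6717.
\bibitem{MPZ} Men\'{e}ndez, M.L., Pardo, L. and Zografos, K. (2002). Tests of hypotheses for and against order restrictions on multinomial parameters based on $\phi$-divergences. \emph{Utilitas Mathematica}, 61, 209--223.
\bibitem{Pa} Pardo, L. (2006). \emph{Statistical Inference Based on Divergence Measures}. Chapman \& Hall/CRC.
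\bibitem{SS} Silvapulle, M.J. and Sen, P.K. (2005). \emph{Constrained Statistical Inference}. Wiley.
\bibitem{WDS} Westling, T., Downes, K.J. and Small, D.S. (2023). Nonparametric maximum likelihood estimation under a likelihood ratio order. \emph{Statistica Sinica}, 33, 573--591.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proposition\label{prop}}

\emph{The minimum in (\ref{Q}) is attained at a unique point, and $\tau$ is that point if and only if (\ref{KT}) holds.}\medskip

\begin{proof}
A norm attains its minimum on a non-empty closed set. At a minimizer, the $j$-th partial derivative $2v_j$ of $\|t\|_A^2$ is non-negative, and it is zero if $u_j>0$. This is (\ref{KT}). Conversely, if (\ref{KT}) holds, then for $t\geq y$ with $t\neq\tau$,
\[
\|t\|_A^2=\|\tau\|_A^2+2(t-y)^Tv+\|t-\tau\|_A^2>\|\tau\|_A^2.
\]
So $\tau$ is the unique minimizer.
\end{proof}

\subsection{Lemma\label{gauss}}

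(Kud\^{o}, 1963.) \emph{If $Y\sim\mathcal N(0,H^{-1})$, then $\Pr(Q(Y,H)\leq x)=\sum_jw_j\Pr(\chi^2_{J-1-j}\leq x)$, with the weights of Theorem \ref{limit}, and $\sum_jw_j=1$.}\medskip

\begin{proof}
Fix $S\subseteq E$. Given $z_1\in\mathbb R^S$ and $z_2\in\mathbb R^{S^C}$, extend them by zeros to vectors $u$ and $v$ in $\mathbb R^E$. Then $u^Tv=0$. By the block inversion formula, the $(S^C,S^C)$ block of $H^{-1}$ is $\Sigma(S)^{-1}$. Hence
\begin{equation}
\|H^{-1}v-u\|_H^2=u^THu+v^TH^{-1}v=z_1^TH(S,S)z_1+z_2^T\Sigma(S)^{-1}z_2.\label{split}
\end{equation}
In particular the linear map $(z_1,z_2)\mapsto H^{-1}v-u$ is injective, and so bijective. Let $(Z_1,Z_2)$ be the preimage of $Y$. The density of $Y$ is proportional to $\exp(-\frac12\|\cdot\|_H^2)$, so (\ref{split}) shows that $Z_1$ and $Z_2$ are independent, with the laws of $Z_1(S)$ and $Z_2(S)$.

Let $\tau$ be the minimizer for $Q(Y,H)$, and let $B_S$ be the event $\{j:\tau_j>Y_j\}=S$. By (\ref{KT}), $B_S=\{Z_1>0,\ Z_2\geq0\}$, and on this event $\tau=H^{-1}v$ and $Q(Y,H)=Z_2^T\Sigma(S)^{-1}Z_2$. This is the squared length of the standard normal vector $\Sigma(S)^{-1/2}Z_2$, while the event $\{Z_2\geq0\}$ depends only on its direction. Length and direction are independent, so
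\[
\Pr(Q(Y,H)\leq x,\ B_S)=\Pr(\chi^2_{J-1-\card(S)}\leq x)\Pr(Z_1\geq0)\Pr(Z_2\geq0).
\]
The events $B_S$ partition the sample space. Summing over $S$ gives the distribution function, and letting $x\to\infty$ gives $\sum_jw_j=1$.
\end{proof}

\subsection{Proof of Theorem \ref{limit} at $x=0$\label{zero}}

Let $U$ be either statistic. If $y\leq0$, the minimizer in (\ref{Q}) is $\tau=0$. Theorem \ref{exact} then gives $\pt=\ph$, so $U=0$. The boundary of an orthant is a null set for $Y$, and (\ref{clt}) yields
\[
\liminf\Pr(U\leq0)\geq\lim\Pr(\sqrt n\,y\leq0)=\Pr(Y\leq0)=\Pr(Q(Y,H)\leq0).
\]
On the other hand, $U$ converges in law to $Q(Y,H)$ and $(-\infty,0]$ is closed, so $\limsup\Pr(U\leq0)\leq\Pr(Q(Y,H)\leq0)$ by the portmanteau theorem.\ \rule{0.5em}{0.5em}

\end{document}
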